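# Screening in Semantic Space: the Contiguity Law and the Word Length Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fumarola's theory of free recall, each word moves the listener to its nearest meaning, and recall is a diffusive search for the states so visited. Memories hide one another from such a search. This screening is treated here rigorously, in a continuum version of the theory with distinct words, independent isotropic semantic ranges and a Brownian search.

The main theorem gives the sharp asymptotics of the probability that the next retrieval lies $n$ positions away, for lists whose composition is constant in long blocks around the two words. The decay is $n^{-3/2}\log n$ in dimension three, $1/(n\log^2 n)$ in dimension four, and $n^{1-D/2}$ in dimension $D\ge5$. In dimensions three and four the dependence on word length is explicit: long words obstruct the remote transitions that cross them, and attract those that end among them.

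When the search starts far from the list, screening also produces both the standard and the inverse word length effect, with all words equally verbalizable. This is proved in dimension one for long lists with Poisson ranges and two word lengths. In dimensions $D\ge3$ it is proved for lists of three or more words with sufficiently weak memory traces.

## I. INTRODUCTION

### A. Free recall: contiguity and word length

Subjects who may recall a list in any order do not choose the order at random. Kahana (1996) measured the distribution of the *lag*, the difference between the serial positions of two consecutive recalls, and found it concentrated on small values. This contiguity effect persists between items presented minutes apart (Howard, Youker and Venkatadass, 2008).

Recall also depends on the words themselves. Pure lists of short words are recalled better than pure lists of long ones (Baddeley et al., 1975). In mixed lists the advantage may vanish (Hulme et al., 2004) or pass to the long words (Katkov et al., 2014).

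### B. What the geometric theory leaves open

Fumarola (2016a) proposed a common origin for these facts. A word has many meanings, scattered through a semantic space, and the listener hops to the nearest one. Long words require long hops. The list thus becomes a trail of memories, which a random walk must later find.

Two central questions remain open in that account.

1. *The lag distribution is not computed.* It is argued to decrease, and to be controlled by the longest word between the two positions. A later version of the theory obtains it by simulation (Fumarola, 2016c).

2. *The inverse word length effect does not come from the geometry.* It requires long words to be more verbalizable than short ones, by a factor lying in a prescribed window.

Both questions involve the probability that a memory is met *first*. Unlike the probability that it is met at all, this depends on the positions of all the other memories. I will call this dependence *screening*.

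### C. Results and earlier work

Theorem 1 answers the first question at large lags, in every dimension $D\ge3$. It needs no mean-field approximation and no small parameter. Theorems 2 and 3 answer the second, in the two regimes stated in the abstract.

The closest mathematical work is Lawler's (1991). He showed that a simple random walk avoids a two-sided one for $n$ steps with probability of order $n^{-1/2}$ in $\mathbb Z^3$ and $1/\log n$ in $\mathbb Z^4$. Lemma 1 adapts his method. The capacity of the range in these dimensions was studied by Chang (2017) and by Asselah, Schapira and Sousi (2019), and Lemma 2 is an analogue of Chang's three-dimensional limit.

These results concern whether one path hits another. Theorem 1 concerns how far along the path the hit occurs. To my knowledge this law, including its logarithm in dimension three, is new. On the side of memory models, Katkov et al. (2014) obtain both word length effects from differences in neural representation, and Fumarola (2016b) from a choice between two retrieval strategies. Neither ingredient is used here.

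Section II describes perception. Section III states and proves the contiguity law, and Section IV treats the word length effects. Section V lists consequences for experiments, and Section VI interprets the results.

## II. VERBAL PERCEPTION

### A. Structure of the vocabulary

Semantic space is $\mathbb R^D$, and there are finitely many word lengths $\alpha$. The range $X_w$ of a word is a stationary, isotropic point process of finite intensity $\rho_\alpha$, whose law depends only on the word's length. We assume that the distance from the origin to $X_w$ has all moments. This allows Poisson ranges as well as clustered ("localized") ones.

The words $w_k$ of a list are distinct, and their ranges are independent. The $k$-th word creates a memory at the point $y_k\in X_{w_k}$ nearest to $y_{k-1}$.

Given the lengths, the steps $Z_k=y_k-y_{k-1}$ are independent, because $X_{w_k}$ is stationary and independent of the past. By Campbell's formula, a word of length $\alpha$ has step density

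$$\nu_\alpha(z)=\rho_\alpha\,\mathbb P^0(-z\in c_0).\tag{1}$$

Here $\mathbb P^0$ is the Palm law and $c_0$ is the Voronoi cell of the origin. This cell is convex and contains the origin, so $\nu_\alpha$ is bounded, radial and nonincreasing.

Only the steps matter. We may therefore index a list by any interval of integers, finite or infinite. We write $\sigma_k^2=\mathbb E|Z_k|^2/D$.

### B. Estimates on the trajectory

Let $f$ be the density of a sum of independent steps and a Brownian increment, with total variance $\tau\ge\min_k\sigma_k^2$ per coordinate. The local central limit theorem gives

$$\sup_x\big|(2\pi\tau)^{D/2}f(x)-e^{-|x|^2/2\tau}\big|\to0\qquad(\tau\to\infty).\tag{2}$$

Splitting the sum in two halves and applying Markov's inequality gives, for every $j$,

$$f(x)\le C_j\,\tau^{-D/2}(1+|x|^2/\tau)^{-j}.\tag{3}$$

Both estimates are uniform in the word lengths.

For $D\ge3$, any ball $\mathcal B$ of radius $R\ge1$ and any starting point,

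$$\mathbb P(y_k\in\mathcal B\text{ for some }k\ge m)\le C(R^2/m)^{D/2-1}.\tag{4}$$

Indeed, by (3) the doubled ball receives at most $CR^Dm^{1-D/2}$ visits on average after step $m$. A visit to $\mathcal B$ is followed on average by at least $cR^2$ such visits.

## III. VERBAL RECALL

### A. The search

Let $D\ge3$. The search is a standard Brownian motion. While it is at $x$, it retrieves word $k$ at rate $v(x-y_k)$. The *trace* $v$ is continuous, radial, nonincreasing and compactly supported, and it is the same for all words. Its mass $q=\int v>0$ plays the role of the verbalizability.

After retrieving word $0$, the search stands at $y_0+U$, where $U$ has density $v/q$. Let $L$ be the index of the next retrieval, repetitions being allowed, and put

$$p(n)=\mathbb P(L=n).$$

The probability is over both the list and the search. We take $y_0=0$ and $n>0$. Negative lags follow by reading the steps backwards.

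### B. The contiguity law

Fix $\eta\in(0,1/3]$ and two distributions $A,B$ of word lengths. For each $n$, consider a list that contains the positions $[-\eta n,\,n+\eta n]$. Its word lengths are independent, with

- law $A$ in the departure block $|k|\le\eta n$;
- law $B$ in the arrival block $|k-n|\le\eta n$;
- arbitrary laws, possibly deterministic, elsewhere.

Let $\sigma_A^2$ and $\sigma_B^2$ be the step variances in the two blocks, and let

$$S^2=\sigma_1^2+\dots+\sigma_n^2.$$

**Theorem 1.** *As $n\to\infty$,*

$$
p(n)\sim
\begin{cases}
c_3\,\dfrac{\sigma_A^2\sigma_B^2}{q}\,\dfrac{\log n}{S^3}, & D=3,\\[3mm]
\pi^2\,\dfrac{\sigma_A^2\sigma_B^2}{q}\,\dfrac{1}{S^2\log^2 n}, & D=4,\\[3mm]
\dfrac{2\,q\,e_Ae_B}{(D-2)(2\pi)^{D/2}}\,\dfrac1{S^{D-2}}, & D\ge5.
\end{cases}\tag{5}
$$

*The number $c_3\in(0,\infty)$ is universal and is given by (19). The number $e_A>0$ is the probability that no further retrieval ever occurs in a two-sided infinite list with law $A$, and likewise for $e_B$.*

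The rest of this section is the proof. Constants $c,C$ may depend on $D$, $v$, $\eta$ and the word structures.

### C. Transitions as closed loops

A transition of duration $t$ closes a loop, made of the search path and the list between $0$ and $n$.

Under $\mathbb P$, take the following to be independent: the steps, a Brownian motion $\omega$ started at $0$, and two vectors $U,U'$ with density $v/q$. The loop closes when

$$\Sigma=U+\omega_t-U'-y_n$$

vanishes. Write $\langle F\rangle_t=\mathbb E[F\,\delta(\Sigma)]$. This means that we solve $\Sigma=0$ for one increment and weight by its density. By a change of variables, the choice of increment is immaterial.

On a closed loop, the displacement of the search at time $s$ from memory $k$ can be read from either end:

$$U+\omega_s-y_k=U'+(\omega_s-\omega_t)-(y_k-y_n).$$

For $E\subset[0,t]\times\mathbb Z$, let $\Lambda(E)$ be $v$ of this displacement, integrated over $s$ and summed over list positions $k$ with $(s,k)\in E$. Let $\Lambda$ be the total. Solving for $U'$ shows that

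$$p(n)=q\int_0^\infty\langle e^{-\Lambda}\rangle_t\,dt.\tag{6}$$

We will repeatedly *open the loop*. Suppose that $F\ge0$ does not depend on certain increments of the loop, of total variance $\tau$. If $f$ is the density of their sum and $\Sigma'$ is the rest of $\Sigma$, then

$$\langle F\rangle_t=\mathbb E[F f(\Sigma')]\le C\tau^{-D/2}\,\mathbb EF.\tag{7}$$

For a two-sided infinite list with i.i.d. lengths, define the survival probabilities

$$e(m,t)=\mathbb E\exp\Big(-\sum_{|k|\le m}\int_0^t v(U+\omega_s-y_k)\,ds\Big),\qquad e(m)=e(m,m).$$

A subscript $A$ or $B$ indicates the law of the lengths.

Let $W_m=\exp(-\Lambda([0,m]\times[-m,m]))$, read from the departure end. Let $W'_m$ be its mirror image under $(s,k)\mapsto(t-s,n-k)$, read from the arrival end.

For $m\le\min(\eta n,t/3)$ these two weights are independent under $\mathbb P$. They ignore the middle third of both paths, and on a closed loop $e^{-\Lambda}\le W_mW'_m$. Hence

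$$\langle e^{-\Lambda}\rangle_t\le C(n+t)^{-D/2}e_A(m)\,e_B(m),\qquad m=\min(\eta n,t/3).\tag{8}$$

### D. Survival near a memory

**Lemma 1.** *Let the steps be i.i.d. with variance $\sigma^2$ per coordinate.*

*(a) If $D=3$, then $e(m)\le C(1+m)^{-1/2}$.*

*(b) If $D=4$, then $e(m)\sim e(\infty,m)\sim 2\pi^2\sigma^2/(q\log m)$.*

*(c) If $D\ge5$, then $e(m)$ and $e(\infty,m)$ tend to $e(\infty,\infty)>0$.*

*Proof.* (a) Take $m\ge1$ an integer and keep only the memories $0,\dots,m$. By the symmetry of the Feynman–Kac kernel,

$$\int\mathbb P_x(\text{a retrieval by time }m)\,dx=\sum_{k=0}^m\int_0^m\!ds\int v(z-y_k)\,\mathbb P_z(\text{none by time }s)\,dz.$$

The mean of the right side is at least $qm^2e(m)$. The mean of the left side is at most

$$C\,\mathbb E\Big(1+\max_{k\le m}|y_k|+\max_{s\le m}|\omega_s|\Big)^3\le Cm^{3/2}.$$

Monotonicity extends the bound to all $m\ge0$.

(c) By (3), the exponent defining $e(\infty,\infty)$ has mean at most $C\sum_k\int_0^\infty(1+|k|+s)^{-D/2}ds<\infty$. Apply Jensen's inequality and monotone convergence.

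(b) Stop the search at an independent exponential time of mean $m$. Let $G_m$ be its Green function and put $g=G_m*v$. Given the list, let $u(x)$ be the probability of no retrieval when starting from $x$. Decomposing at the last retrieval gives

$$1-u=\sum_kG_m*\big(v(\cdot-y_k)\,u\big).$$

Integrate against $v/q$, take expectations, and re-index the $k$-th term so that word $k$ becomes word $0$. With $\bar u=\mathbb Eu(U)$, the result is

$$1-\bar u=\mathbb E[u(U)\,\mathcal G],\qquad \mathcal G=\sum_kg(y_k-U).\tag{9}$$

By (2) and (3),

$$\mathbb E\mathcal G\sim 2q\sum_{k\ge1}\int_0^\infty\frac{e^{-t/m}\,dt}{4\pi^2(\sigma^2k+t)^2}\sim\frac{q\log m}{2\pi^2\sigma^2}.$$

The terms with $|k|>m^2$ have total mean $O(1/m)$. Call $\mathcal G'$ the sum of the others. We show that it is concentrated.

Uniformly in $m$ we have $|\nabla g(x)|\le C(1+|x|)^{-3}$. By (3),

$$\mathbb E(1+|x+y_j|)^{-3}\le C(1+|x|+\sqrt j)^{-3}.$$

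So every partial sum $\Psi(x)=\sum_{0\le j\le J}\mathbb Eg(x+y_j)$ satisfies $|\nabla\Psi(x)|\le C/(1+|x|)$, and therefore

$$|\Psi(x+z)-\Psi(x)|\le C(1+|z|)^2/(1+|x|).$$

Reveal $U$, then the forward steps in order, then the backward steps. The first martingale difference of $\mathcal G'$ is bounded. The one due to the $k$-th step in either direction has $L^3$ norm at most

$$C\,\big\|(1+|y_{k-1}|)^{-1}\big\|_3\le Ck^{-1/2}.$$

The inequalities of Burkholder and Minkowski give $\|\mathcal G'-\mathbb E\mathcal G'\|_3\le C\sqrt{\log m}$.

Since $0\le u\le1$, Hölder's inequality turns (9) into

$$\big|1-\bar u\,(1+\mathbb E\mathcal G)\big|\le C(\bar u\log m)^{2/3}(\log m)^{-1/6}+O(1/m).$$

It follows that $\bar u\log m$ is bounded, and then that $\bar u\,\mathbb E\mathcal G\to1$.

Now $\bar u=m^{-1}\int_0^\infty e^{-t/m}e(\infty,t)\,dt$, and $e(\infty,t)$ is monotone. Karamata's Tauberian theorem (Feller, 1971, XIII.5) gives the claim for $e(\infty,m)$. Finally, with $t=m/\log^2m$, (3) yields

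$$e(\infty,m)\le e(m)\le e(m,t)\le e(\infty,t)+Ct/m.\qquad\blacksquare$$

### E. Four or more dimensions

Fix $\varepsilon>0$ and suppose first that $\varepsilon n\le t\le n/\varepsilon$. All estimates below are uniform in this range. Put

$$m=\lfloor n/\log^{10}n\rfloor,\qquad \bar e=e_A(n)e_B(n).$$

By Lemma 1, $e_A(m)\sim e_A(n)\sim e_A(\infty,t)$, and likewise for $B$. Moreover $\bar e\ge c/\log^2n$.

Call *local* the increments on which $W_m$ and $W'_m$ depend. By Kolmogorov's inequality, they displace the paths by less than $\sqrt n/\log n$, except on an event of probability $O(\log^{-8}n)=o(\bar e)$. Thus (7) and (2) give

$$\langle W_mW'_m\rangle_t\sim\bar e\,[2\pi(S^2+t)]^{-D/2}.\tag{10}$$

We must show that $W_mW'_m$ can be replaced here by $e^{-\Lambda}$.

**The open loop.** Read all of $\Lambda$ from the departure end. I claim that

$$\mathbb E[W_m-e^{-\Lambda}]=o(e_A(n)).\tag{11}$$

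If only the departure block is kept, the mean of $e^{-\Lambda}$ lies between $e_A(\infty,t)$ and $e_A(m)$, and these are equivalent. The remaining memories matter only on the event $\mathcal H$ that the search touches the trace of some word with $|k|>\eta n$. It suffices to show that $\mathbb E[W_m;\mathcal H]=o(e_A(n))$.

Delete the increments on which $W_m$ depends. Outside the exceptional event above, $\mathcal H$ forces the two reduced paths to come within $3\sqrt n/\log n$ of each other, at a list position $|k|>\eta n$. This last event is independent of $W_m$, and its probability tends to zero, for two reasons:

- For $\eta n<|k|\le Kn$, use Donsker's theorem. In dimension $D\ge4$, independent Brownian paths from a common point meet only at their start (Dvoretzky, Erdős and Kakutani, 1950).
- For $|k|>Kn$, the probability is small when $K$ is large, by (4).

This proves (11).

**The closed loop.** The set $[0,t]\times\mathbb Z$ is covered by

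$$E_1=[0,2t/3]\times(-\infty,n-m],\qquad E_2=[0,t-m]\times(-\infty,2n/3],$$
$$E_3=[t-m,t]\times(-\infty,m]$$

and their mirror images. Remove from these six sets the two squares already counted in $W_m$ and $W'_m$. Then $W_mW'_m-e^{-\Lambda}$ is at most the sum of the six terms $W_mW'_m(1-e^{-\Lambda(E)})$.

Read $\Lambda(E_1)$ and $\Lambda(E_2)$ from the departure end. In both cases $W_m(1-e^{-\Lambda(E)})$ is independent of $W'_m$. Their product ignores a part of the loop with variance at least $c\varepsilon n$. By (7) and (11), each of these terms is $o(\bar e\,n^{-D/2})$.

For $E_3$, open the loop along the steps $m+1,\dots,n$ and use (3):

$$\langle\Lambda(E_3)\rangle_t\le Cn^{-D/2}\,m\sum_k(t+|k|)^{-D/2}\le Cn^{-D/2}\,m/t=o(\bar e\,n^{-D/2}).$$

The mirror terms are treated from the arrival end. Hence (10) holds for $e^{-\Lambda}$.

By (8) and Lemma 1, the durations outside $[\varepsilon n,n/\varepsilon]$ contribute at most $C\varepsilon\,\bar e\,n^{1-D/2}$ to (6) for large $n$. Letting $\varepsilon\to0$, we obtain

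$$p(n)\sim q\,\bar e\int_0^\infty[2\pi(S^2+t)]^{-D/2}dt=\frac{2q\,\bar e}{(D-2)(2\pi)^{D/2}S^{D-2}}.$$

With Lemma 1, this is (5) for $D\ge4$.

### F. Three dimensions: separating the two ends

In dimension three, every scale of duration between $1$ and $n$ contributes, and the two ends do not factorize.

Attach two independent infinite lists to one search path of duration $t$. The first has law $A$ and its word $0$ at $\omega_0-U$. The second has law $B$ and its word $0$ at $\omega_t-U'$. Let $\varphi(t)$ be the probability that the path retrieves nothing from either list. By Lemma 1,

$$\varphi(t)\le e_A(t/3)\,e_B(t/3)\le C/(1+t).\tag{12}$$

Fix $\varepsilon\in(0,1)$. I claim that, uniformly for $t\le n^{1-\varepsilon}$,

$$\langle e^{-\Lambda}\rangle_t=(2\pi S^2)^{-3/2}\Big[\varphi(t)+\frac{o(1)}{1+t}\Big].\tag{13}$$

Take $m=\lfloor n^{1-\varepsilon/3}\rfloor$ and $R=n^{1/2-\varepsilon/3}$. Let $\widetilde W$ be the survival weight of the whole search against the memories within $m$ positions of $0$ or of $n$. Each of the two groups is read from its own end. Then $\widetilde W\le W_{t/3}W'_{t/3}$.

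Open the loop along the middle $n-2m$ steps. Since all moments are finite, $|\Sigma'|\le\sqrt n/\log n$ except with probability $O(n^{-10})$. By (2),

$$\langle\widetilde W\rangle_t=(1+o(1))(2\pi S^2)^{-3/2}\,\mathbb E\widetilde W+O(n^{-10}).$$

Up to another error $O(n^{-10})$, the search has diameter at most $R/2$. In that case $\widetilde W\ne e^{-\Lambda}$ requires the following event or its mirror image:

$$|y_k|\le R\quad\text{for some }k\text{ with }k<-m\text{ or }m<k\le n/2.$$

Given the increments in $W_{t/3}W'_{t/3}$, this event has probability at most $CR/\sqrt m\le Cn^{-\varepsilon/6}$, by (4). Opening the loop along the steps in $(n/2,2n/3]$ therefore gives

$$\langle\widetilde W-e^{-\Lambda}\rangle_t\le Cn^{-3/2}\,\frac{n^{-\varepsilon/6}}{1+t}+O(n^{-10}).$$

The same argument, applied to the two infinite lists, shows that $\mathbb E\widetilde W-\varphi(t)=o(1)/(1+t)$. This proves (13).

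By (8), the durations $t>n^{1-\varepsilon}$ contribute at most $Cn^{-3/2}(1+\varepsilon\log n)$, with $C$ independent of $\varepsilon$. Consequently

$$p(n)=\frac{q}{(2\pi S^2)^{3/2}}\Big[\int_0^{n^{1-\varepsilon}}\!\varphi(t)\,dt+o(\log n)+O(\varepsilon\log n)\Big].\tag{14}$$

### G. Three dimensions: the capacity of the search path

It remains to evaluate $\int\varphi$. Although $\varphi(t)$ is the probability of a rare event, we can write it through derivatives of a quantity that has a scaling limit.

**Capacity relative to a list.** Fix an i.i.d. step density $\nu$ with variance $\sigma^2$. Let $\mathbb M$ be the measure on two-sided lists under which $y_0$ has Lebesgue distribution. It is invariant under re-indexing.

Given a ball $\mathcal B$, let $\mu$ be the restriction of $\mathbb M$ to the lists whose last visit to $\mathcal B$ has index $0$. This is the intensity measure of random interlacements (Sznitman, 2010), written for our walk. Transience and re-indexing give

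$$\mu\Big[\sum_kF(y_{k+\cdot})\Big]=\mathbb M[F]\tag{15}$$

for every $F\ge0$ that vanishes unless $y_0\in\mathcal B$.

For a bounded function $\ell\ge0$ supported in $\mathcal B$, define

$$\mathcal C(\ell)=\mu\Big[1-e^{-\sum_k\ell(y_k)}\Big],\qquad h(y)=\mathbb E\,e^{-\sum_{k\ge0}\ell(y+y_k)},\qquad\lambda=(e^\ell-1)h.$$

Let $G_\nu=\sum_{k\ge0}\nu^{*k}$. The identity

$$1-e^{-\sum_k\ell(y_k)}=\sum_k\big(1-e^{-\ell(y_k)}\big)\,e^{-\sum_{j>k}\ell(y_j)},$$

together with (15), shows that

$$\mathcal C(\ell)=\int\lambda,\qquad G_\nu*\lambda=1-h.\tag{16}$$

In particular $\mathcal C$ does not depend on $\mathcal B$. Also $(\lambda,G_\nu*\lambda)\le\mathcal C(\ell)$, where $(\cdot,\cdot)$ is the Lebesgue pairing.

Let $\omega$ now be a two-sided Brownian motion. For a compact interval $I$, put

$$\ell_I^T(y)=T\int_Iv(\sqrt T\,\omega_s-y)\,ds.$$

Let $\operatorname{Cap}$ be the Newtonian capacity for the energy $\frac12\int|\nabla\chi|^2$.

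**Lemma 2.** *Almost surely, for every $I$,*

$$T^{-1/2}\,\mathcal C(\ell_I^T)\to\sigma^2\operatorname{Cap}\omega(I)\qquad(T\to\infty).$$

*For $T\ge1$ the left side is at most $C(1+\operatorname{diam}\omega(I))$.*

*Proof. Upper bound.* Let $\chi$ be smooth, compactly supported and equal to $1$ on the support of $\ell$. We have $1-\hat\nu(z)\le\sigma^2|z|^2/2$. By (16) and the Cauchy–Schwarz inequality in Fourier space,

$$\mathcal C(\ell)^2=(\lambda,\chi)^2\le\mathcal C(\ell)\,\frac{\sigma^2}2\int|\nabla\chi|^2.$$

So $\mathcal C(\ell)\le\sigma^2\operatorname{Cap}(\operatorname{supp}\ell)$. Scaling and the outer continuity of capacity give the upper limit and the uniform bound.

*Good scales.* This step follows an idea of Lawler (1996). Call $r$ *good* for the time $s$ if there is an interval $I'\subset[s,s+2r^2]$ of length $r^2$ such that

$$\omega(I')\subset B(\omega_s,Kr),\qquad\iint_{I'\times I'}\frac{du\,du'}{|\omega_u-\omega_{u'}|}\le Kr^3.$$

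For a large constant $K$, almost surely every time has arbitrarily small good scales.

To see this, fix an integer $J$ and a time $s_0\in4^{-J}\mathbb Z$. Consider the interval $[s_0,s_0+4^{-J}]$ and the intervals

$$I_j=[s_0+2^{-j},\,s_0+2^{1-j}],\qquad J<j\le2J.$$

After Brownian rescaling, the diameters of the images of these intervals are i.i.d. with exponential moments. The rescaled double integrals are i.i.d. and finite. So for large $K$, except with probability $8^{-J}$:

- the rescaled diameters sum to at most $KJ/12$;
- at most $J/3$ of the rescaled integrals exceed $K$.

By the triangle inequality and a geometric sum, the first statement gives

$$\sum_{j=J+1}^{2J}2^{j/2}\operatorname{diam}\omega[s_0,s_0+2^{1-j}]\le KJ/3.$$

At most $J/3$ of these terms exceed $K$. Hence some $r=2^{-j/2}$ is good for all $s\in[s_0,s_0+4^{-J}]$. There are $4^J$ choices of $s_0$ per unit time, so the Borel–Cantelli lemma applies.

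*The search path is opaque.* Let $r$ be good for $s$, with $I'\subset I$. Start a list within distance $r\sqrt T$ of $\sqrt T\omega_s$, and put

$$Y=\sum_{r^2T\le k\le2r^2T}\ell^T_{I'}(y_k).$$

For large $T$, (2) gives $\mathbb EY\ge cr\sqrt T$. By (3), $(v*v*G_\nu)(x)\le C/|x|$, and so

$$\mathbb EY^2\le\frac C{r\sqrt T}\,\big(\ell^T_{I'},\,G_\nu*\ell^T_{I'}\big)\le Cr^2T.$$

The Paley–Zygmund inequality now gives $\mathbb Ee^{-Y}\le1-c_1$ for large $T$, with $c_1>0$ independent of $r$ and $s$.

Fix an integer $a\ge2$ and choose good scales $r_1<\dots<r_a$ with $r_i\le r_{i+1}/a$. Start within $r_1\sqrt T$ of $\sqrt T\omega_s$, and run the $a$ trials one after another. By Chebyshev's inequality, each trial starts outside its ball with probability at most $C/a^2$. The Markov property gives, for large $T$,

$$h\le(1-c_1)^a+C/a\quad\text{on }\sqrt T\,B(\omega_s,r_1).$$

Let $I_0$ be a compact interval in the interior of $I$, and let $\delta>0$. By compactness, $\omega(I_0)$ has a neighborhood $O$ such that $h\le\delta$ on $\sqrt T\,O$ for all large $T$.

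*Lower bound.* Mollify the equilibrium probability measure of $\omega(I_0)$ to obtain a smooth density $b$ supported in $O$. Its Newtonian energy is at most $1/\operatorname{Cap}\omega(I_0)$. Put $b_T(y)=T^{-3/2}b(y/\sqrt T)$. By (16) and Cauchy–Schwarz,

$$(1-\delta)^2\le(b_T,G_\nu*\lambda)^2\le(b_T,G_\nu*b_T)\,\mathcal C(\ell_I^T).$$

Since $1-\hat\nu(z)\ge c\min(1,|z|^2)$, dominated convergence applies in Fourier space. It shows that $\sigma^2\sqrt T\,(b_T,G_\nu*b_T)$ tends to the Newtonian energy of $b$.

Finally let $\delta\to0$ and let $I_0$ increase to $I$. Capacity is subadditive and at most a constant times the diameter, so $\operatorname{Cap}\omega(I_0)\to\operatorname{Cap}\omega(I)$. $\blacksquare$

**Differentiating the capacity.** On $[0,1]^2$ define

$$F^T_A(s,t)=T^{-1/2}\,\mathcal C_A\big(\ell^T_{[-s,t]}\big),\qquad\mathcal K(s,t)=\operatorname{Cap}\omega[-s,t],$$

and define $F_B^T$ likewise. The functions $F_A^T$ increase in each variable, and $\mathcal K$ is continuous. So Lemma 2 gives $F_A^T\to\sigma_A^2\mathcal K$ uniformly, almost surely.

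By (15),

$$\partial_tF_B^T=\sqrt T\;\mathbb M\Big[v(\sqrt T\omega_t-y_0)\,e^{-\sum_k\ell^T_{[-s,t]}(y_k)}\Big].$$

This equals $q\sqrt T$ times the survival probability, given the path, against a list attached at its final point. The derivative $\partial_sF_A^T$ has the same meaning at the initial point. By Brownian scaling we obtain the key identity

$$\mathbb E\big[\partial_sF_A^T\;\partial_tF_B^T\big]=q^2\,T\,\varphi\big(T(s+t)\big).\tag{17}$$

By time reversal it also holds with $A$ and $B$ exchanged.

A second differentiation under $\mu$ shows that $m_F=-\partial_s\partial_tF$ is a positive measure, for $F=F_A^T$ or $F_B^T$. Its distribution function is $F(s,0)+F(0,t)-F(s,t)$, and its mass is at most $F(1,1)$. For two such functions, put

$$\mathcal J(F,F')=\frac12\Big[FF'(1,1)-FF'(1,0)-FF'(0,1)+\int F\,dm_{F'}+\int F'dm_F\Big].$$

This expression is continuous under uniform convergence, since the measures then converge weakly. Its absolute value is at most $CF(1,1)F'(1,1)$. For $F,F'\in\{F_A^T,F_B^T\}$, the product rule gives

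$$\mathcal J(F,F')=\frac12\iint_{[0,1]^2}\big(\partial_sF\,\partial_tF'+\partial_tF\,\partial_sF'\big).$$

Let $\Phi(T)=\iint_{[0,T]^2}\varphi(s+t)\,ds\,dt$. By (17), Lemma 2 and dominated convergence,

$$q^2\,\Phi(T)/T\to\sigma_A^2\sigma_B^2\;\mathbb E\mathcal J(\mathcal K,\mathcal K).\tag{18}$$

**The limit is positive.** Since $\partial_s\partial_tF\le0$, we have $\partial_sF(s,t)\ge\partial_sF(s,1)$ and $\partial_tF(s,t)\ge\partial_tF(1,t)$. Integrating the product and passing to the limit,

$$\mathcal J(\mathcal K,\mathcal K)\ge[\mathcal K(1,1)-\mathcal K(0,1)]\,[\mathcal K(1,1)-\mathcal K(1,0)].$$

With positive probability, each of the arms $\omega[-1,0]$ and $\omega[0,1]$ contains an arc outside the convex hull of the other. Such an arc carries a measure of finite energy, and the equilibrium potential of the other arm is less than $1$ on it. Adding the arc therefore strictly increases the capacity. Both factors are then positive.

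**Conclusion.** We have $\Phi(T)=\int_0^{2T}\min(t,2T-t)\,\varphi(t)\,dt$. For $t\le X$,

$$\int_{t/2}^X\frac{\min(t,2T-t)}{T^2}\,dT=2\log2-\frac tX.$$

For $X<t\le2X$ the same integral lies in $[0,1]$. Using (12), we find

$$\int_0^X\frac{\Phi(T)}{T^2}\,dT=2\log2\int_0^X\varphi(t)\,dt+O(1).$$

By (18), it follows that

$$\int_0^X\varphi(t)\,dt\sim\frac{\sigma_A^2\sigma_B^2}{q^2}\,\frac{\mathbb E\mathcal J(\mathcal K,\mathcal K)}{2\log2}\,\log X.$$

Insert this in (14) and let $\varepsilon\to0$. We obtain (5) for $D=3$, with

$$c_3=\frac{\mathbb E\,\mathcal J(\mathcal K,\mathcal K)}{(2\pi)^{3/2}\;2\log2}.\tag{19}$$

This completes the proof of Theorem 1. $\blacksquare$

## IV. BOTH WORD LENGTH EFFECTS FROM SCREENING

### A. The first retrieval

Fumarola (2016a) postulates that all $N$ words are equally likely to be retrieved first. We compute this probability instead, for a search that knows nothing about the list.

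The search starts at a point receding to infinity and is conditioned to retrieve something. After its first retrieval it continues for a time $T\in(0,\infty)$. A word is *recalled* if it has been retrieved by then. All words are equally verbalizable.

### B. Recall probabilities in one dimension

On the line we take the original rule: a memory is a point, retrieved when the search hits it. Let the ranges be Poisson. Then

$$\nu_\alpha(z)=\frac{e^{-|z|/d_\alpha}}{2d_\alpha},$$

where $d_\alpha$ is the mean reaching distance. There are two lengths, with $d_s<d_l$. Each word is long with probability $\gamma$, independently of the others.

Define

$$\bar d=(1-\gamma)d_s+\gamma d_l,\qquad\hat d^{\,2}=(1-\gamma)d_s^2+\gamma d_l^2,\qquad r=\frac{\hat d}{d_sd_l},\qquad\delta=\frac{d_l-d_s}{\hat d+\bar d}.$$

For $x\ge0$, define

$$H(x)=1+\frac x{\hat d}+\frac{\gamma(1-\gamma)(d_l^2-d_s^2)\,\delta}{\hat d^{\,2}}\,(1-e^{-rx}),$$

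$$H_s(x)=H(x)-\gamma\,\delta e^{-rx},\qquad H_l(x)=H(x)+(1-\gamma)\,\delta e^{-rx}.\tag{20}$$

**Theorem 2.** *In this setting, let $P_{i,\alpha}$ be the probability of recalling word $i$, given that it has length $\alpha$. Let $M$ be the absolute value of a centered Gaussian of variance $T$. If $N\to\infty$ and $i/N\to\theta\in(0,1)$, then*

$$NP_{i,\alpha}\to\frac{\mathcal P_\alpha(\gamma)}{\pi\sqrt{\theta(1-\theta)}},\qquad\mathcal P_\alpha(\gamma)=\mathbb E[H_\alpha(M)H(M)].\tag{21}$$

*For all $T$, all $d_s<d_l$ and all $\gamma\in(0,1)$,*

$$\mathcal P_l(1)<\mathcal P_s(0)\qquad\text{and}\qquad\mathcal P_l(\gamma)>\mathcal P_s(\gamma).$$

*Proof.* By symmetry we may let the search arrive from the right. It first hits the rightmost memory, and then penetrates to a depth distributed as $M$. So word $i$ is recalled exactly when $y_j-y_i\le M$ for all $j$.

We use a standard result on walks with symmetric continuous steps of finite variance (Feller, 1971, XII.7; Afanasyev et al., 2005). Let $H$ denote, for now, the renewal function of the ladder heights, with $H(0)=1$ and $H=0$ on $(-\infty,0)$. For $x\ge0$,

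$$\sqrt{\pi k}\;\mathbb P\Big(\max_{0\le j\le k}(y_j-y_0)\le x\Big)\to H(x).$$

The left side is at most $C(1+x)$. Moreover $H=\nu*H$ on $[0,\infty)$, where $\nu$ is the step density.

Given $M$, the conditions on $j<i$ and on $j>i$ are independent. The backward walk from $y_i$ begins with a step of law $\nu_\alpha$. Dominated convergence gives (21), with $H_\alpha=\nu_\alpha*H$. It remains to identify these functions with (20).

On $[0,\infty)$ we have

$$H=(1-\gamma)H_s+\gamma H_l,\qquad d_\alpha^2H_\alpha''=H_\alpha-H,\qquad d_\alpha H_\alpha'(0)=H_\alpha(0).$$

The last equation holds because $H_\alpha$ is $C^1$ and proportional to $e^{x/d_\alpha}$ for $x\le0$.

The difference $\Delta=H_l-H_s$ therefore solves $\Delta''=r^2\Delta$. It grows at most linearly, so $\Delta=\Delta(0)e^{-rx}$. The boundary conditions read

$$-r\Delta(0)=\frac{1+(1-\gamma)\Delta(0)}{d_l}-\frac{1-\gamma\Delta(0)}{d_s},$$

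which gives $\Delta(0)=\delta$.

Next, the function

$$(1-\gamma)d_s^2H_s+\gamma d_l^2H_l=\hat d^{\,2}H+\gamma(1-\gamma)(d_l^2-d_s^2)\Delta$$

has zero second derivative. Its slope is $\bar d+\gamma(1-\gamma)(d_l-d_s)\delta=\hat d$. This proves (20).

For a pure list, $\mathcal P_\alpha=\mathbb E(1+M/d_\alpha)^2$, which decreases with $d_\alpha$. For a mixed list, $\mathcal P_l-\mathcal P_s=\delta\,\mathbb E[e^{-rM}H(M)]>0$. $\blacksquare$

The factor $1/(\pi\sqrt{\theta(1-\theta)})$ is Sparre Andersen's arcsine law for the position of the maximum. Here it appears as a primacy and a recency effect.

### C. Recall probabilities in three or more dimensions

We return to the general ranges of Section II and the traces of Section III, with any finite number of lengths. Assume that the laws $\nu_\alpha$ are distinct and that $|Z|$ increases stochastically with word length. Replace $v$ by $\varepsilon v$, and present $N\ge3$ given words in uniformly random order.

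**Theorem 3.** *Let $D\ge3$. There is an $\varepsilon_0>0$, depending on $N$, $T$, $v$ and the laws $\nu_\alpha$, such that for $0<\varepsilon<\varepsilon_0$:*

*(a) replacing any word by a longer one strictly lowers the mean number of words recalled;*

*(b) of two words of different lengths in the same list, the longer has the strictly greater recall probability.*

*Proof.* Let $\phi_t$ be the heat kernel, $G=\int_0^\infty\phi_t\,dt$ and $V=\sum_jv(\cdot-y_j)$. Let $u(x)$ be the probability that a search from $x$ never retrieves anything.

By the resolvent equation, a search from infinity makes its first retrieval at $x$, from word $j$, with density proportional to $v(x-y_j)u(x)$. Also $u=1-\varepsilon\,G*V+O(\varepsilon^2)$, uniformly in the positions of the memories. Put

$$g=\frac{v*v*G}q,\qquad g^T=\frac{v*v*\int_0^T\phi_t\,dt}q.$$

Adding the first retrieval and the later ones, the recall probability of word $i$ given the memories satisfies

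$$NP_i=1+\varepsilon\Big[\frac1N\sum_{j\ne k}g(y_j-y_k)-\sum_{j\ne i}(g-g^T)(y_j-y_i)\Big]+O(\varepsilon^2),\tag{22}$$

again uniformly. There are finitely many compositions of the list, so it suffices to check strict inequalities at first order. We use the fact that convolution preserves the class of nonnegative, radially nonincreasing functions.

(a) Summing (22) gives

$$\sum_iP_i=1+\frac\varepsilon N\sum_{j\ne k}g^T(y_j-y_k)+O(\varepsilon^2).$$

The function $g^T$, convolved with any collection of step densities, is strictly decreasing in the radius. Lengthening a step therefore strictly lowers the mean of every term that contains it. In a random order, each word contributes such a step with positive probability.

(b) Let word $a$ be longer than word $b$, with step densities $\nu_a$ and $\nu_b$. Put

$$\psi=(g-g^T)*(\nu_b-\nu_a)=q^{-1}\,v*v*\phi_T*G*(\nu_b-\nu_a).$$

By Newton's theorem, the radial derivative of $G*(\nu_b-\nu_a)$ at radius $\rho$ is

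$$-c\,\rho^{1-D}\int_{|z|\le\rho}(\nu_b-\nu_a)\le0.$$

This function vanishes at infinity and is not identically zero. Hence $\psi$ is positive and radially nonincreasing.

Let $\Delta_m$ be the mean of $\psi$ at the sum of the steps of $m-1$ words, drawn without replacement from the other $N-2$. Then $\Delta_m$ is positive and nonincreasing in $m$.

Now consider the last sum in (22) for word $a$. On each side, a memory at lag $m$ exists with probability $(N-m)/N$.

- On the backward side, the $m$ intervening steps include that of $a$. They exclude that of $b$ with probability $(N-m)/(N-1)$.
- On the forward side, they exclude the step of $a$. They include that of $b$ with probability $m/(N-1)$.

Terms containing both steps, or neither, cancel when we subtract the same expression for $b$. Thus

$$N\,\mathbb E(P_a-P_b)=\varepsilon\sum_{m=1}^{N-1}\frac{(N-2m)(N-m)}{N(N-1)}\,\Delta_m+O(\varepsilon^2).$$

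Pair $m$ with $N-m$. Since $(N-m)\Delta_m$ is strictly decreasing, the sum is positive for $N\ge3$. $\blacksquare$

## V. FURTHER TESTS

The following consequences of Theorem 1 are asymptotic. They call for lists much longer than the usual ones, and I have not compared them with data.

### A. Barriers and targets

At large lags, the words between the two blocks enter (5) only through $S^2$. The barrier to a remote transition is thus the sum of the mean squared reaching distances. The longest intervening word has no special role.

The words around the target act in the opposite direction. Let $D=3$ or $4$, and compare two arrival blocks at the same lag and with the same $S$. Suppose one consists of long words and the other of short ones. The ratio of the two transition probabilities tends to $\sigma_l^2/\sigma_s^2$, whatever the trace $v$.

This is an inverse word length effect that holds at every strength of screening. Its sign agrees with the advantage of long words in non-sequential transitions reported by Fumarola (2016b), although those data concern single words in short lists.

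### B. Contiguity and list length

Take an infinite list with i.i.d. lengths. Let $\mathcal R(n)$ be the mean number of retrievals, repetitions included, that an unlimited search from word $0$ makes among the words $|k|\le n$. By (2) and (3),

$$\mathcal R(n)\sim\frac{8q\sqrt n}{(2\pi)^{3/2}\sigma}\quad(D=3),\qquad\mathcal R(n)\sim\frac{q\log n}{2\pi^2\sigma^2}\quad(D=4).$$

For $D\ge5$, $\mathcal R$ is bounded. So among $D\ge3$, only dimension three gives a square-root growth like the one derived for recall by Romani et al. (2013) from another mechanism.

Summing (5) over both signs of the lag gives

$$\mathcal R(n)\,\mathbb P(|L|>n)\sim
\begin{cases}
32\,c_3\,(2\pi)^{-3/2}\log n, & D=3,\\
1, & D=4.
\end{cases}$$

The vocabulary and the trace have dropped out. In these dimensions, whatever increases the yield of the search must reduce the frequency of remote transitions in the same proportion.

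## VI. INTERPRETATION AND CONCLUSIONS

Short words leave their memories close together. A search that has found one of them easily finds the others, and this gives the standard word length effect. The same closeness makes them compete for a search that arrives from elsewhere. Long words leave more exposed memories, and this gives the inverse effect. In the regimes of Theorems 2 and 3, no second lexical parameter is needed to reconcile the two.

Screening also fixes the form of the contiguity effect. For $D\ge4$, a remote transition consists of an escape from one part of the list, a free crossing and an approach to another part. In dimension three the list keeps passing close to itself. These near returns contribute equally on every scale, and their sum is the logarithm in (5).

Several problems remain open:

1. the lag law in dimensions one and two, where the trajectory is recurrent;
2. an extension of Theorem 3 to strong traces;
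3. lists of semantically related words, whose ranges are correlated;
4. the preference of human subjects for forward transitions. For infinite i.i.d. lists the present model has $p(n)=p(-n)$, so this requires a further mechanism.
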